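# The Price of Hard Weighted-Window Constraints in Stochastic Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that maximizes its average reward while weighted averages of its last $\tau$ costs must stay below a budget at every time step. We assume that the environment is i.i.d., a zero-cost action exists, the budget is binding, and good actions have noisy costs. For any finite family of weightings, we prove that a linear filter of past cost errors is near-optimal among all policies, up to a logarithmic rescaling of the noise. When the reward-cost frontier is quadratically curved, the loss per step is given, up to logarithmic factors, by a fixed-point equation in the spectrum of the weights. It is then $\tilde\Theta(\tau^{-2q/(2q+1)})$ for spline windows of fixed order $q$, and $\Theta(\log^2\tau/\tau)$ for the best window. In a selection problem with uniform values, the spline rate is also the optimal long-run regret per step against the offline solution.

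## Introduction

Many online systems must keep a moving average of some cost below a limit at all times. Kveton, Yu, Theocharous, and Mannor (2008a; 2008b) brought this requirement into online learning. They enforce it by *arbitration*, which replaces an action by a zero-cost action whenever the limit is in danger. They observe that the average may be any convex combination of recent costs, and that their workloads are far from adversarial. They also ask for something less wasteful than arbitration, and ask how its quality degrades under multiple constraints.

Behind these questions is a more basic one. How much reward must be given up to satisfy a given family of window constraints with certainty? We answer it for i.i.d. environments with one scalar cost, a binding budget, and noisy costs (Assumption 1).

We make three contributions. First, we give an arbitrator that never violates a constraint, and prove that no policy does substantially better (Theorem 1). For a quadratically curved frontier, this yields a spectral formula for the loss, up to logarithmic factors (Theorem 2). Second, we show that the shape of a window changes the exponent of the loss. For such a frontier, a rectangular window costs about $\tau^{-2/3}$ per step, a triangular one about $\tau^{-4/5}$, and the best one $\Theta(\log^2\tau/\tau)$. Third, for spline windows in a selection problem, we show that the same rates govern the regret against the offline optimum.

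We begin with the problem and the related literature. We then analyze the arbitrator and prove the lower bound. The remaining sections apply these results to window design and to the offline benchmark.

## Online constrained optimization

At time $t$, the agent takes an action $\theta_t$. It receives a reward $r_t(\theta_t)\in[0,1]$ and observes a cost $x_t=c_t(\theta_t)\in[0,1]$. The pairs of functions $(r_t,c_t)$ are i.i.d., with means $\bar r$ and $\bar c$. A special action $\theta^0$ always has zero cost. An action may be a rule applied to side information, so the model covers requests that are inspected before being accepted.

A *window* is a probability vector $w$ on $\{0,\dots,\tau-1\}$. Given windows $W=\{w_1,\dots,w_m\}$ and a budget $c_0\in(0,1)$, the problem is

$$
\begin{aligned}
\text{maximize}\quad&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,r_t(\theta_t)\\
\text{subject to}\quad&(w_j*x)_t=\sum_i w_j(i)\,x_{t-i}\le c_0\quad\text{for all }j,t.
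\end{aligned}\tag{1}
$$

The constraints must hold almost surely, and $x_t=0$ for $t\le0$.

The *frontier* $R(p)$ is the supremum of the mean reward over randomized actions with mean cost at most $p$. It is concave and nondecreasing on $[0,1]$. If the budget were imposed only in expectation, the optimal value would be $R(c_0)$. The *loss* of a policy is $R(c_0)$ minus its objective value. The *price* $\ell(W)$ is the infimum of the loss over feasible policies.

Fix a supergradient $\mu$ of $R$ at $c_0$, let $\rho=\min\{c_0,1-c_0\}/4$, and define

$$
\Delta(p)=R(c_0)+\mu(p-c_0)-R(p),\qquad D(z)=\Delta(c_0+z)+\Delta(c_0-z).
$$

The function $\Delta$ is convex and nonnegative, and $D$ is nondecreasing on $[0,4\rho]$. By concavity, $R$ is $(2/c_0)$-Lipschitz on $[c_0/2,1]$, and so is $D$ on $[0,\rho]$. The *gap* of an action $\theta$ is $R(c_0)+\mu(\bar c(\theta)-c_0)-\bar r(\theta)$. It is at least $\Delta(\bar c(\theta))$.

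**Assumption 1.** *We have $\mu>0$, and there is $\sigma\in(0,1]$ such that every action with gap at most $\sigma$ has cost variance at least $\sigma^2$.*

Some results also use the following condition, which holds whenever $R''(c_0)$ exists and is negative.

**Assumption 2.** *There is $\kappa$ such that $(p-c_0)^2/\kappa\le\Delta(p)\le\kappa(p-c_0)^2$ for all $p\in[0,1]$.*

The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $c_0$, $\mu$, $\sigma$, and $\kappa$. A tilde hides powers of $\log\tau$. We write $\|\cdot\|$ for the $\ell^2$ norm and $\hat w(\nu)=\sum_s w(s)e^{-\mathrm i s\nu}$.

## Existing work

Mannor and Tsitsiklis (2006) study one terminal constraint against an adversary. Kveton et al. (2008a; 2008b) impose a constraint at every step and compete with experts that have already been arbitrated. The reward lost to arbitration therefore does not enter their regret. Abdullah et al. (2026) treat adversarial constraints with memory and allow sublinear violation. Hosseini, Abbasi-Yadkori, and Vakili (2026) satisfy window constraints exactly, but their constraints apply to the actions, which the agent controls without noise.

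For a terminal budget in the stochastic knapsack problem, the gap between the online and offline optima is logarithmic in the horizon (Lueker 1998). A rectangular window is a reusable resource with a fixed duration. Static policies for such resources lose the square root of the capacity (Levi & Radovanović 2010).

The closest work is by Balseiro, Ma, and Zhang (2023). In a continuous-time model with a frontier of local exponent $\alpha$, they obtain what in our units is a loss of $\tilde O(\tau^{-\alpha/(\alpha+1)})$. They match it with a lower bound for policies that depend only on the remaining stock. Kim and Randhawa (2018) found a related cube-root law for queues. We know of no corresponding result for general weighted windows or for families of them. Our lower bounds apply to all policies.

Several of our tools are borrowed. Decisions that are affine in past disturbances are standard in robust optimization (Ben-Tal et al. 2004) and in pricing (Jasin 2014). Moving errors to frequencies that a filter ignores is the principle of noise-shaping quantization (Gerzon & Craven 1989; Daubechies & DeVore 2003). Lemma 1 is the level-one inequality (Talagrand 1996) in martingale form. We use it to extract a good linear filter from an arbitrary feasible policy.

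## Online optimization by noise shaping

A *filter* is a real sequence $k\in\ell^2$ with $k(0)=1$ and $k(i)=0$ for $i<0$. The coefficient $k(i)$ is the correction made $i$ steps after a unit error in the cost. The *effort* and the *residual* of a filter are

$$
\delta(k)=\Big(\sum_{i\ge1}k(i)^2\Big)^{1/2},\qquad \eta(k)=\max_j\|w_j*k\|.
$$

Their trade-off is $H(\delta)=\inf\{\eta(k):\delta(k)\le\delta\}$. This section shows that $D$ and $H$ govern the price.

### Arbitration

To *play a target* $p$ with accuracy $\zeta$, the agent takes a randomized action with mean cost $p'\le p$ and mean reward at least $R(p)-\zeta$. If the true cost is $x$, it books the cost $x+(1-x)(p-p')/(1-p')$. The booked cost lies in $[x,1]$ and has mean $p$. It is enough to satisfy the constraints for booked costs.

The arbitrator divides time into segments and runs the procedure in Figure 1 afresh in each one.

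> **Inputs:** a finite filter $k$, bounds $\delta\ge\delta(k)$ and $\eta\ge\eta(k)$, a multiplier $a\ge1$, a length $M$
>
> **Algorithm:** for $t=1,\dots,M$:
>
> 1. Set $u_t=\sum_{s<t}k(t-s)\xi_s$ and play the target $p_t=c_0-a\eta+u_t$.
> 2. Book the cost $x_t$ and set $\xi_t=x_t-p_t$.
> 3. Raise an alarm and leave the loop if, for some $t'>t$ and some $j$,
> $$\Big|\sum_{s\le t}k(t'-s)\xi_s\Big|>(a-1)\delta\quad\text{or}\quad\sum_{s\le t}(w_j*k)(t'-s)\,\xi_s>(a-1)\eta.$$
>
> Then play $\theta^0$ through step $M+\tau$.
>
> **Outputs:** the actions for one segment of $M+\tau$ steps

*Figure 1: The noise-shaping arbitrator.*

**Proposition 1.** *Let $\zeta\in(0,1/2]$, $L=\log(2m\tau/\zeta)$, and $a=C_0\sqrt L$ for a large absolute constant $C_0$. For every filter $k$ with $a\delta(k)\le\rho$, some policy satisfies all constraints on every cost sequence and has loss at most*

$$
D(a\delta(k))+C\,(a\eta(k)+\zeta).
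$$

*Under Assumption 2, the first term can be replaced by $C\delta(k)^2$.*

**Proof:** We first shorten the filter. Let $N=\lceil m\tau^2/\zeta^2\rceil$ and multiply $k(i)$ by $\phi(i)=(1-i/N)^+$. This does not increase the effort, and

$$
|(w_j*(\phi k))(i)-\phi(i)(w_j*k)(i)|\le(\tau/N)\,(w_j*|k|)(i).
$$

Hence the new filter has residual at most $\eta=\eta(k)+2\tau/N$, and $a\eta\le a\eta(k)+C\zeta$. If $a\eta>\rho$, always playing $\theta^0$ proves the claim. Otherwise, run Figure 1 with the shortened filter, the original effort $\delta=\delta(k)$, and $M=\lceil\tau/\zeta\rceil$. From now on, $k$ denotes the shortened filter.

*Feasibility.* One step changes a monitored sum by at most $\delta$ or $\eta$, respectively. So the sums are at most $a\delta$ and $a\eta$, even at the step of an alarm. In particular, all targets lie in $[c_0-2\rho,c_0+\rho]$.

Fix a step $t$ of the loop, and define

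$$
\tilde x_s=c_0-a\eta+\sum_{s'\le t}k(s-s')\xi_{s'}\quad(s\ge1),\qquad \tilde x_s=0\quad(s\le0).
$$

Then $\tilde x_s=x_s$ for $1\le s\le t$, and $\tilde x_s\ge0$ afterwards. For every $t'\ge t$,

$$
(w_j*\tilde x)_{t'}\le c_0-a\eta+\sum_{s\le t}(w_j*k)(t'-s)\xi_s\le c_0.
$$

Thus the constraints hold at time $t$. Since the weights are nonnegative, they continue to hold if all later costs are zero. Each segment ends with at least $\tau$ zero costs, so different segments do not interact.

*Loss.* Set $\xi_s=0$ after an alarm. The $\xi_s$ are martingale differences, each conditionally confined to an interval of length one. By the Azuma–Hoeffding inequality and a union bound, an alarm occurs with probability at most

$$
M(m+2)(N+\tau)e^{-2(a-1)^2}\le\zeta.
$$

We have $\mathbb Eu_t=0$, $|u_t|\le a\delta$, and $\mathbb Eu_t^2\le\delta^2$. The expected reward at a step $t\le M$ is therefore at least

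$$
\mathbb ER(c_0-a\eta+u_t)-2\zeta\ \ge\ R(c_0)-\mathbb E\Delta(c_0+u_t)-2a\eta/c_0-2\zeta.
$$

The term $\mathbb E\Delta(c_0+u_t)$ is at most $D(a\delta)$, and at most $\kappa\delta^2$ under Assumption 2. The last $\tau$ steps add at most $\zeta$ to the average loss. ∎

The means need not be known exactly. An error of $\zeta/\sqrt{N+\tau}$ in each booked mean shifts the monitored sums by at most $\zeta\delta$ and $\zeta\eta$, which changes only the constants. Feasibility does not depend on the means at all.

### An illustrative example

**Example 1.** Identify sequences with their generating functions, and let Assumption 2 hold. The rectangular window of length $n$ is $b(z)=(1-z^n)/(n(1-z))$. Without feedback, the residual is $n^{-1/2}$. Now take

$$
k(z)=\frac{1-z}{1-(1-\omega)z},\qquad 0<\omega<1.
$$

This filter repays a fraction $\omega$ of the outstanding error at every step. Its effort is at most $\sqrt\omega$ and its residual is at most $2/(n\sqrt\omega)$. With $\omega=n^{-2/3}$, Proposition 1 gives a loss of $\tilde O(n^{-2/3})$.

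For the triangular window $b^2$, use the filter $k^2$. Its effort is at most $3\sqrt\omega$ and its residual is at most $4n^{-2}\omega^{-3/2}$. With $\omega=n^{-4/5}$, the loss falls to $\tilde O(n^{-4/5})$.

### From policies to filters

A general policy may be nonlinear and may remember its entire history. We show that it still contains a filter of comparable quality. The reason is that the slack in a constraint is nonnegative and has a small mean, so it cannot correlate much with the noise.

**Lemma 1.** *Let $(\xi_t)$ be martingale differences, each conditionally confined to an interval of length one. For every random variable $G\in[-1,1]$ and every $\zeta\in(0,1/2]$,*

$$
\Big(\sum_t\mathbb E[G\xi_t]^2\Big)^{1/2}\le(\mathbb E|G|+2\zeta)\sqrt{\log(1/\zeta)}.
$$

**Proof:** Suppose first that $G\ge0$ has mean $g>0$. Let $Z$ be a finite linear combination of the $\xi_t$ whose coefficient vector has norm one. The inequalities of Jensen and Hoeffding give, for $s>0$,

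$$
\exp(s\,\mathbb E[GZ]/g)\le\mathbb E[Ge^{sZ}]/g\le e^{s^2/8}/g.
$$

Optimizing over $s$ yields $\mathbb E[GZ]\le g\sqrt{\log(1/g)}\le(g+\zeta)\sqrt{\log(1/\zeta)}$. Take the supremum over $Z$. In general, apply this to the positive and negative parts of $G$. ∎

**Proposition 2.** *Let Assumption 1 hold and let $\ell(W)<\ell'\le\sigma/2$. There are a filter $k$ and a number $z\in[0,4\rho]$ with $D(z)\le\ell'$ such that, for every $\zeta\in(0,1/2]$,*

$$
\eta(k)\le C(\ell'+\zeta)\sqrt{\log(1/\zeta)},\qquad
\delta(k)\le C(z+\ell'+\zeta)\sqrt{\log(1/\zeta)}.
$$

*Under Assumption 2, also $\delta(k)^2\le C\ell'$.*

**Proof:** Take a feasible policy with loss below $\ell'$. Run it for $T$ steps and then play $\theta^0$ for $\tau$ steps. Repeat this block independently over all integer times, and shift time uniformly modulo $T+\tau$. For a suitable large $T$, the result is a stationary feasible process with loss at most $\ell'$.

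Let $p_t=\bar c(\theta_t)$ and $\xi_t=x_t-p_t$. Given the shift, the past, and $\theta_t$, the variable $\xi_t$ has mean zero and lies in an interval of length one.

Let $\varepsilon=c_0-\mathbb Ep_0$. Each slack $G_j=c_0-(w_j*x)_0$ lies in $[0,1]$ and has mean $\varepsilon$. The loss equals $\mu\varepsilon$ plus the expected gap of the action at time zero. So $\varepsilon\le\ell'/\mu$, and the expected gap is at most $\ell'$. By Markov's inequality and Assumption 1,

$$
v:=\mathbb E\xi_0^2\ge\sigma^2/2.
$$

Let $u=p_0-c_0$ and $z=\mathbb Eu^+$. Then $\mathbb Eu^-=z+\varepsilon$, which shows that $z\le4\rho$. By Jensen's inequality,

$$
\ell'\ge\mathbb E\Delta(c_0+u^+)+\mathbb E\Delta(c_0-u^-)\ge D(z).
$$

Now define $k(i)=\mathbb E[x_i\xi_0]/v$. The martingale property gives $k(0)=1$ and $k(i)=0$ for $i<0$. By stationarity,

$$
v\,k(i)=\mathbb E[u\,\xi_{-i}]\quad(i\ge1),\qquad v\,(w_j*k)(i)=-\mathbb E[G_j\,\xi_{-i}]\quad(\text{all }i).
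$$

Since $\mathbb E|u|=2z+\varepsilon$ and $\mathbb E|G_j|=\varepsilon$, Lemma 1 proves both bounds.

Finally, the variables $\xi_{-i}/\sqrt v$ are orthonormal. Under Assumption 2, Bessel's inequality gives $v\,\delta(k)^2\le\mathbb Eu^2\le\kappa\ell'$. ∎

### The price of the constraints

For a noise scale $a>0$, define

$$
\Gamma(a)=\inf_{0\le\delta\le\rho/a}\big[D(a\delta)+aH(\delta)\big].
$$

This function is nondecreasing in $a$.

**Theorem 1.** *Let Assumption 1 hold. For every family $W$ of $m$ windows and every $\zeta\in(0,1/2]$, with $L=\log(2m\tau/\zeta)$,*

$$
\frac1C\,\Gamma\Big(\frac1{C\sqrt L}\Big)-\zeta\ \le\ \ell(W)\ \le\ C\,\Gamma\big(C\sqrt L\big)+C\zeta.
$$

**Proof:** The upper bound is Proposition 1.

The lower bound is immediate if $\ell(W)\ge\sigma/2$, because $\Gamma(a)\le aH(0)\le a$. Otherwise, take $k$ and $z$ from Proposition 2. For $a=1/(C\sqrt L)$ with $C$ large enough,

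$$
a\eta(k)\le\ell'+\zeta,\qquad a\delta(k)\le\tfrac\rho4(z+\ell'+\zeta)\le\rho.
$$

Since $D$ is monotone, and Lipschitz on $[0,\rho]$, we obtain $\Gamma(a)\le D(z)+C(\ell'+\zeta)$. Use $D(z)\le\ell'$ and let $\ell'$ decrease to $\ell(W)$. ∎

The windows enter $\Gamma$ only through $H$, and $H$ has an exact spectral form. For $\lambda>0$, let

$$
I(\lambda)=\max_\beta\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\lambda\sum_j\beta_j|\hat w_j(\nu)|^2\Big)d\nu,
$$

where $\beta$ ranges over probability vectors on $\{1,\dots,m\}$.

**Proposition 3.** *For all $\lambda,\delta>0$,*

$$
\inf_k\big[\delta(k)^2+\lambda\eta(k)^2\big]=e^{I(\lambda)}-1,\qquad
H(\delta)^2=\sup_{\lambda>0}\frac{e^{I(\lambda)}-1-\delta^2}{\lambda}.\tag{2}
$$

**Proof:** Szegő's theorem (Grenander & Szegő 1958) states that, for a positive continuous even function $f$ on the circle, the infimum of $\frac1{2\pi}\int|\hat k|^2f$ over filters is $\exp(\frac1{2\pi}\int\log f)$. By Parseval's identity,

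$$
1+\delta(k)^2+\lambda\eta(k)^2=\max_\beta\frac1{2\pi}\int|\hat k|^2\Big(1+\lambda\sum_j\beta_j|\hat w_j|^2\Big).
$$

The integral is continuous and convex in $k$, and affine in $\beta$, which ranges over a compact convex set. So the infimum and the maximum can be exchanged (Sion 1958). This proves the first identity. The second is Lagrangian duality for the convex program that defines $H(\delta)^2$, in which the filter with zero effort is strictly feasible. ∎

Define $\Lambda=\Lambda(W)$ as the unique positive solution of

$$
\Lambda=I(1/\Lambda).\tag{3}
$$

Since $I(1)\le\log2$, we have $\Lambda\le1$. Every window satisfies $|\hat w(\nu)|\ge1/2$ for $|\nu|\le1/(2\tau)$, and so $\Lambda\ge1/(C\tau)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $L=\log(2m\tau)$. For every family $W$ of $m$ windows,*

$$
\frac{\Lambda}{C\sqrt{\log(2\tau)}}\le\ell(W)\le C\Lambda L.
$$

*If $\Lambda L\le1/C$, the upper bound improves to $C\Lambda\sqrt L$.*

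**Proof:** Since $e^\Lambda-1<2\Lambda$, Equation 2 provides a filter with $\delta(k)^2+\eta(k)^2/\Lambda\le2\Lambda$. If $\Lambda L\le1/C$, Proposition 1 applies to it with $\zeta=1/(2\tau)$ and gives $\ell(W)\le C\Lambda\sqrt L$. Otherwise, $\ell(W)\le1\le C\Lambda L$.

Conversely, every filter has $\delta(k)^2+\eta(k)^2/\Lambda\ge\Lambda$, and hence $\delta(k)^2+\eta(k)\ge\Lambda/2$. We may assume that $\ell(W)<\sigma/2$. Proposition 2 then gives

$$
\Lambda\le C(\ell(W)+\zeta)\sqrt{\log(1/\zeta)}.
$$

Take $\zeta$ to be a small constant times $\tau^{-2}$, so that its contribution is at most $\Lambda/2$. ∎

## Window design

The designer of a system often chooses how recent costs are averaged. We now evaluate the effect of this choice.

### Spline windows

The *spline window of order $q$* is the $q$-fold convolution of the rectangular window of length $n=\lfloor\tau/q\rfloor$. Its spectrum satisfies

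$$
|\hat w(\nu)|=\Big|\frac{\sin(n\nu/2)}{n\sin(\nu/2)}\Big|^q\le\Big(\frac{\pi}{n|\nu|}\Big)^q\qquad(|\nu|\le\pi).\tag{4}
$$

For $2\pi/n\le\omega\le1$, the set $B_\omega=\{|\nu|\le\omega:|\sin(n\nu/2)|\ge1/2\}$ has length at least $2\omega/3$, and

$$
|\hat w(\nu)|\ge(n\omega)^{-q}\qquad(\nu\in B_\omega).\tag{5}
$$

**Theorem 3.** *Fix $q$ and an environment that satisfies Assumption 1. If $D(z)=\Theta(z^\alpha)$ as $z\to0$, with $1\le\alpha<\infty$, the price of the spline window of order $q$ is*

$$
\tilde\Theta\big(\tau^{-\alpha q/(\alpha+2q-1)}\big).
$$

*If $D$ vanishes near zero, the price is $\tilde\Theta(\tau^{-q})$.*

**Proof:** Constants here may depend on $q$ and the environment. For $\lambda=(n\omega)^{2q}$, Equations 4 and 5 give $e^{I(\lambda)}-1=\Theta(\omega)$. By Equation 2,

$$
H(C\sqrt\omega)\le C\sqrt\omega\,(n\omega)^{-q},\qquad H(\sqrt\omega/C)\ge\sqrt\omega\,(n\omega)^{-q}/C.
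$$

Moreover, $H$ is nonincreasing and $n^{-q}=w(0)\le H\le\|w\|\le n^{-1/2}$. Hence $H(\delta)=\Theta(n^{-q}\bar\delta^{\,1-2q})$, where $\bar\delta$ is $\delta$ clipped to $[n^{-1/2},1]$.

Apply Theorem 1 with $\zeta=\tau^{-q-1}$. In the first case, $\delta^\alpha$ and $H(\delta)$ balance at $\delta=n^{-r}$ with $r=q/(\alpha+2q-1)\le1/2$. In the second case, take $\delta$ to be a small constant times $1/a$ for the upper bound, and use $H\ge n^{-q}$ for the lower bound. ∎

The table lists the main cases, without logarithmic factors. The exponents for $q=1$ agree with those of Balseiro, Ma, and Zhang (2023).

| Frontier at $c_0$ | Rectangular | Triangular | Order $q$ |
|---|---|---|---|
| Corner | $\tau^{-1/2}$ | $\tau^{-1/2}$ | $\tau^{-1/2}$ |
| Quadratic | $\tau^{-2/3}$ | $\tau^{-4/5}$ | $\tau^{-2q/(2q+1)}$ |
| Locally linear | $\tau^{-1}$ | $\tau^{-2}$ | $\tau^{-q}$ |

### The best window

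For a quadratic frontier, smoothing has a limit, and we can locate it up to a constant factor.

**Theorem 4.** *Under Assumptions 1 and 2, the infimum of the price over all single windows of length $\tau$ is $\Theta(\log^2\tau/\tau)$ as $\tau\to\infty$.*

**Proof:** Take the spline window of order $q=\lceil2\log\tau\rceil$. By Equation 4, $|\hat w|\le\tau^{-2}$ outside an arc of length $2e\pi/n=O(\log\tau/\tau)$. So $I(\tau^3)=O(\log^2\tau/\tau)$. Equation 2 provides a filter with $\delta(k)^2=O(\log^2\tau/\tau)$ and $\eta(k)=O(\tau^{-3/2})$. Proposition 1 with $\zeta=1/\tau$ proves the upper bound.

Now let $w$ be any window, and let $\lambda=\sqrt\tau$. The function

$$
f(z)=\log\Big(1+\lambda\Big|\sum_iw(i)z^i\Big|^2\Big)
$$

is nonnegative and subharmonic. Its mean on the unit circle is $I(\lambda)$. Let $s=(\log\lambda)/4$ and $z_0=e^{-s/\tau}$. The weights are nonnegative, so $\sum_iw(i)z_0^i\ge e^{-s}$ and $f(z_0)\ge(\log\lambda)/2$. The Poisson kernel at $z_0$ is at most $(1+z_0)/(1-z_0)\le3\tau/s$. Therefore

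$$
I(\lambda)\ge\frac{\log^2\lambda}{24\tau}=\frac{\log^2\tau}{96\tau}.
$$

Suppose that the price $\ell$ of $w$ is at most $\log^2\tau/\tau$. Apply Proposition 2 with $\ell'=\ell+\tau^{-2}$ and $\zeta=1/\tau$. It gives a filter with $\delta(k)^2\le C\ell'$ and $\eta(k)=\tilde O(1/\tau)$. By Equation 2, $I(\lambda)\le C\ell+o(1/\tau)$, and the lower bound follows. ∎

### Multiple constraints

Under the assumptions of Theorem 2, the effect of adding constraints can be read from $\Lambda$, up to logarithmic factors.

**Proposition 4.** *The solution of Equation 3 has the following properties.*

1. *For every family, $\max_j\Lambda(w_j)\le\Lambda(W)\le\min\{\sum_j\Lambda(w_j),\ \max_j\|w_j\|\}$.*
2. *If all windows are unimodal with weights at most $K/\tau$, then $\Lambda(W)\le(\pi K/\tau)^{2/3}$, regardless of their number.*
3. *For large $\tau$ and every $m\le\sqrt\tau$, there are $m$ windows with $\Lambda(w_j)=O(\log^2\tau/\tau)$ for each $j$, and $\Lambda(W)=\Omega(m/\tau)$.*

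**Proof:** The function $I$ of the family lies between the maximum and the sum of the functions $I$ of its members. Also, $I(\lambda)\le\lambda\max_j\|w_j\|^2$. Since these functions are increasing, the first claim follows.

For the second claim, summation by parts gives $|\hat w_j(\nu)|\le\pi K/(\tau|\nu|)$. The identity $\int_{\mathbb R}\log(1+b^2/\nu^2)\,d\nu=2\pi b$ then gives $I(\lambda)\le\pi K\sqrt\lambda/\tau$.

For the third claim, let $w$ be the spline window from the proof of Theorem 4. Let $w_j(i)$ be proportional to $w(i)(1+\cos\nu_ji)$, where $\nu_j=1+j/\tau$. Then

$$
\hat w_j(\nu)=(1+O(\tau^{-2}))\big[\hat w(\nu)+\tfrac12\hat w(\nu-\nu_j)+\tfrac12\hat w(\nu+\nu_j)\big].
$$

This is $O(\tau^{-2})$ outside three arcs of length $O(\log\tau/\tau)$. So each single window has $I(\tau)=O(\log^2\tau/\tau)$, which bounds $\Lambda(w_j)$.

On the other hand, $|\hat w_j(\nu)|\ge1/5$ when $|\nu-\nu_j|<1/(2\tau)$, and these $m$ arcs are disjoint. Choosing $\beta$ uniform gives

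$$
\Lambda(W)\ge\frac m{2\pi\tau}\log\Big(1+\frac1{25m\Lambda(W)}\Big).
$$

Either $\Lambda(W)\ge m/\tau$, or $m\Lambda(W)\le1$ and the right side is $\Omega(m/\tau)$. ∎

Thus prices at most add up. They can do so when the windows are sensitive to different frequencies.

## Regret against the offline solution

So far, the benchmark has been $R(c_0)$. An agent that knows the future also pays for the constraints, so the regret against it could be much smaller than the price. We show that it is not in a standard example.

In the *selection problem*, the agent sees i.i.d. uniform values $y_t\in[0,1]$. It chooses $x_t\in\{0,1\}$, earns $y_tx_t$, and pays the cost $x_t$. Here $R(p)=p-p^2/2$ and $\mu=1-c_0$, and both assumptions hold. Let $\mathrm{OPT}_T$ be the largest total reward of a feasible selection that is made after seeing $y_1,\dots,y_T$.

**Theorem 5.** *Fix $q$ and $c_0$, and consider the selection problem with the spline window of order $q$. For large $\tau$ and all $T$ sufficiently large in terms of $\tau$, the smallest expected regret of a feasible online policy against $\mathrm{OPT}_T$ is $\tilde\Theta(T\tau^{-2q/(2q+1)})$.*

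**Proof:** Write $\Lambda_q=\tau^{-2q/(2q+1)}$, and let constants depend on $q$. Every feasible selection has $\sum_tx_t\le c_0T+\tau$, and $y_tx_t\le(y_t-\mu)^++\mu x_t$. So $\mathbb E\,\mathrm{OPT}_T\le TR(c_0)+\tau$, and the arbitrator used for Theorem 3 gives the upper bound.

*A cyclic relaxation.* For the lower bound, treat time as a cycle of length $T$. Let $x^*$ maximize $\sum_ty_tx_t$ over $x\in[0,1]^T$ subject to the cyclic constraints $w*x\le c_0$. Call its value $\mathrm{LP}$. The maximizer is almost surely unique. Since $w$ is symmetric about its midpoint, $x^*$ is equivariant under rotations and reflections of time.

Scale $x^*$ by $1-2/(c_0n)$, and let $S_t$ be the partial sums of the result. Select $\lfloor S_t+U\rfloor-\lfloor S_{t-1}+U\rfloor$, where $U$ is uniform on $[0,1)$. This rounding is unbiased and changes each partial sum by less than one. The total variation of $w$ is at most $2/n$, so the selection is feasible. Hence

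$$
\mathrm{OPT}_T\ge\mathrm{LP}-O(T/\tau).\tag{6}
$$

Any feasible online selection becomes cyclically feasible once its last $\tau$ entries are set to zero. Let $x$ be such a selection. Applying the same truncation to the arbitrator shows that $\mathbb E\,\mathrm{LP}\ge T(R(c_0)-\tilde O(\Lambda_q))$.

*The offline solution reacts to other time steps.* Let $\xi_t=\mathbf 1[y_t>\mu]-c_0$, $v=c_0(1-c_0)$, and $k(i)=\mathbb E[x_i^*\xi_0]/v$. By equivariance, $k(i)=k(-i)$. With $\varepsilon=c_0-\mathbb Ex_0^*\ge0$,

$$
R(c_0)-\mathbb E\,\mathrm{LP}/T=\mu\varepsilon+\mathbb E\big[|y_0-\mu|\,|x_0^*-\mathbf 1[y_0>\mu]|\big].
$$

Both terms on the right are therefore $\tilde O(\Lambda_q)$. The second bound implies $k(0)=1-o(1)$. The first, with Lemma 1 applied to the slack and $\zeta=1/\tau$, implies $\|w*k\|=\tilde O(\Lambda_q)$.

Let $k'$ be $k$ with its entry at zero deleted. For large $T$, a fraction $\Omega(\omega)$ of the frequencies of the cycle lies in $B_\omega$. Since $k(0)=\hat k-\widehat{k'}$, Parseval's identity and Equation 5 give

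$$
\sqrt\omega/C\le\|k'\|+(n\omega)^q\,\|w*k\|.
$$

Take $\omega=\Lambda_q/\log^A\tau$ for a large constant $A$. Because $n^q\Lambda_q^{q+1/2}=\Theta(1)$, the last term is $o(\sqrt\omega)$. Hence $\|k'\|=\tilde\Omega(\sqrt{\Lambda_q})$.

*The online solution must often disagree with it.* For $s>t$, the decision $x_t$ is independent of $\xi_s$. So $\mathbb E[(x_t^*-x_t)\xi_s]=v\,k(t-s)$. Let $b_t=\sum_{s>t}k(t-s)^2$. Then $b_t\le\|k'\|^2$, and the symmetry of $k$ gives $\sum_tb_t=T\|k'\|^2/2$. It follows that $\sum_t\sqrt{b_t}\ge T\|k'\|/2$. Lemma 1, applied to each $x_t^*-x_t$ with $\zeta=1/\tau$, now gives

$$
d:=\frac1T\sum_t\mathbb E|x_t^*-x_t|=\tilde\Omega\big(\sqrt{\Lambda_q}\big).\tag{7}
$$

*Disagreement costs reward.* Let $\lambda_s\ge0$ be optimal dual variables of the cyclic constraints, and let $P_t=\sum_s\lambda_sw(s-t)$. Duality and complementary slackness give

$$
\mathrm{LP}-\sum_ty_tx_t\ge\sum_t|y_t-P_t|\,|x_t^*-x_t|.\tag{8}
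$$

Also $c_0\sum_s\lambda_s\le\mathrm{LP}\le T$, so $P$ has total variation $O(T/\tau)$.

Fix $\gamma$ with $\sqrt{\log\tau/\tau}\le\gamma\le1$, and divide time into blocks of at most $\tau$ steps. Call a block *regular* if, for each of its subintervals $J$, every real interval of length $4\gamma$ contains at most $C(\gamma|J|+\log\tau)$ of the values $y_t$ with $t\in J$. Chernoff's inequality, with a union bound over $J$ and a grid of real intervals, shows that each block is regular with probability at least $1-1/\tau$.

Cut the blocks greedily into pieces on which $P$ stays within $\gamma$ of its first value. There are $O(T/(\tau\gamma))$ pieces in total. Hence the expected number of steps with $|y_t-P_t|\le\gamma$ is at most

$$
C\Big(\gamma T+\frac{T\log\tau}{\tau\gamma}+\frac T\tau\Big)\le C_1\gamma T
$$

for a constant $C_1\ge1$. By Equation 7, the choice $\gamma=d/(2C_1)$ is admissible for large $\tau$. The right side of Equation 8 then has expectation at least

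$$
\gamma(d-C_1\gamma)T=\frac{d^2T}{4C_1}=\tilde\Omega(\Lambda_qT).
$$

This dominates the error in Equation 6 and the reward of the $\tau$ deleted steps. ∎

## Conclusions

In an i.i.d. environment with a binding budget and noisy costs, the price of hard window constraints is governed by the curvature of the frontier and the spectrum of the windows. A linear filter attains this price up to a logarithmic rescaling of the noise, and it rarely needs the zero-cost action. For spline windows, higher order reduces the price polynomially whenever the frontier has a local exponent above one or is locally linear.

Three limitations remain. Our general bounds leave logarithmic gaps. We treat one scalar cost, and constraints that mix several resources would call for matrix filters. Finally, the arbitrator is feasible on every cost sequence, but we prove its reward guarantee only for i.i.d. environments.
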